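# Submodular Function Minimization with Õ(n/ε^{4/3}) Queries by Screened Hamiltonian Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular function minimization is a basic subroutine of structured prediction and sparse learning. For a submodular function on $n$ elements with values in $[-1,1]$, stochastic subgradient methods find an $\epsilon$-minimizer with $\tilde O(n/\epsilon^2)$ value queries. No method with nearly linear dependence on $n$ was known to improve on $1/\epsilon^2$. In this paper, we propose screened Hamiltonian descent (SHD), which needs $\tilde O(n/\epsilon^{4/3})$ queries and polynomial time. SHD runs a momentum method on the nonsmooth Lovász extension and simulates it exactly, while a safe screening rule skips the coordinates whose rounded partial derivatives cannot change. We prove by an entropy argument that few coordinates survive the rule. Consequently, an integer-valued submodular function bounded by $M$ can be minimized exactly with $\tilde O(nM^{4/3})$ queries, down from $\tilde O(nM^2)$. If some minimizer has at most $k$ elements, the approximate bound improves to $\tilde O(n/\epsilon+n^{2/3}k^{1/3}/\epsilon^{4/3})$.

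**Table 1.** Value queries for submodular function minimization. "Approximate" means additive error $\epsilon$ when $\lvert f\rvert\le 1$. "Exact" refers to integer-valued $f$ with $\lvert f\rvert\le M$. The notation $\tilde O$ hides polylogarithmic factors in $n$, $1/\epsilon$ and $M$.

| Reference | Method | Approximate | Exact |
|---|---|---|---|
| [Lee et al., 2015] | Cutting planes | $\tilde O(n^2)$ | $\tilde O(n^2)$ |
| [Chakrabarty et al., 2017] | Subgradient | $\tilde O(n^{5/3}/\epsilon^2)$ | $\tilde O(nM^3)$ |
| [Axelrod et al., 2020] | Subgradient | $\tilde O(n/\epsilon^2)$ | $\tilde O(nM^2)$ |
| SHD (Ours) | Momentum and screening | $\tilde O(n/\epsilon^{4/3})$ | $\tilde O(nM^{4/3})$ |

## 1 INTRODUCTION

Submodular functions model diminishing returns, and minimizing them is a central step in image segmentation, clustering and structured sparsity [Bach, 2013]. A function $f:2^{[n]}\to\mathbb R$ is submodular if $f(A\cup\{j\})-f(A)\ge f(B\cup\{j\})-f(B)$ whenever $A\subseteq B$ and $j\notin B$. In this paper, we study how many evaluations of $f$ are needed to find a random set $S$ with

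$$\mathbb E f(S)\le f^*+\epsilon,\qquad f^*:=\min_{A\subseteq[n]}f(A). \tag{1}$$

Cutting-plane methods solve Problem (1) to high accuracy in polynomial time [Grötschel et al., 1981]. The best of them use $\tilde O(n^2)$ queries [Lee et al., 2015; Jiang, 2022], which is expensive on a large ground set.

First-order methods trade accuracy for a better dependence on $n$. They minimize the Lovász extension [Lovász, 1983], whose subgradients have bounded $\ell_1$ norm [Jegelka and Bilmes, 2011; Hazan and Kale, 2012]. Chakrabarty et al. [2017] obtained subquadratic bounds by sampling differences of subgradients. Axelrod et al. [2020] improved the sampling and reached $\tilde O(n/\epsilon^2)$ queries. To our knowledge this is still the best bound of its kind; see Table 1 above and Table 1 of [Graur et al., 2023]. It beats cutting planes only for $\epsilon\gg n^{-1/2}$. It has remained open whether the exponent of $1/\epsilon$ can be lowered while the dependence on $n$ stays nearly linear. Two obstacles stand in the way: the extension is nonsmooth, and sampled subgradients are noisy. In the standard analysis, each of them alone costs a factor $1/\epsilon^2$.

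In this paper, we show that the exponent can be lowered to $4/3$. SHD follows Hamiltonian dynamics with very small steps, so it needs no smoothness. It splits each partial derivative into a rounded value and a small remainder, and samples only the remainder. A dynamic screening rule certifies that most rounded values stay fixed over long time windows, so most steps need no query.

**Contributions.** **First**, we solve Problem (1) with $\tilde O(n/\epsilon^{4/3})$ queries for every bounded submodular function. Exact minimization thus takes subquadratically many queries for $M\le n^{3/4-c}$, for any constant $c>0$. The previous range was $M\le n^{1/2-c}$. **Second**, we give a sharper bound when a minimizer is sparse. **Third**, we prove that a weakly randomized Hamiltonian trajectory spends little time near the kinks of the Lovász extension, at all scales simultaneously. This gives a worst-case screening guarantee with no margin assumption.

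### 1.1 Related Works

**Sparse and Parallel Submodular Minimization.** For integer-valued functions with a $k$-sparse minimizer, Axelrod et al. [2020] use $\tilde O(kM^2)$ queries. Graur et al. [2023] use $\tilde O(n\,\mathrm{poly}(k))$ queries with no dependence on $M$. Chakrabarty et al. [2023] reduce the number of parallel rounds and allow polynomially many queries.

**Screening and Lazy Simulation.** Dynamic safe screening removes variables during optimization without changing the solution [Fercoq et al., 2015]. Zhang et al. [2018] developed such rules for submodular minimization. Those rules certify a property of the optimum. Ours certifies a property of the trajectory for a limited time, as kinetic data structures do [Basch et al., 1999]. We also use thinning [Lewis and Shedler, 1979]. Locating the large changes of a function and sampling the rest is familiar from randomized quadrature of monotone functions [Novak, 1992].

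**Hamiltonian Methods.** Hamiltonian dynamics has been used for optimization in [Maddison et al., 2018; Diakonikolas and Jordan, 2021; Fu and Wibisono, 2025]. Our bounded-speed kinetic energy is that of [Lu et al., 2017], and our acceptance rule is that of [Peters and de With, 2012]. Deriving local regularity from entropy production is a standard idea in hydrodynamic limits [Guo et al., 1988; Olla et al., 1993]. Lemma 1 below is a form of an inequality of [Miclo, 1997].

## 2 PROPOSED METHOD

We first describe a naive method that evaluates all partial derivatives at every step. We then add screening, which saves queries and leaves the trajectory unchanged.

Throughout, $f(\emptyset)=0$, $\lvert f\rvert\le1$, $0<\epsilon<1$, and some minimizer $S^*$ has at most $k\le n$ elements. The choice $k=n$ is always valid. Let $\alpha=\epsilon/(C_0\log(2n/\epsilon))$, where $C_0$ is a sufficiently large absolute constant. We replace $k$ by $\max\{k,\alpha n\}$ and set

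$$T=\frac{\alpha}{n},\qquad \lambda=\frac{\alpha}{k},\qquad \delta=\Big(\frac{\alpha n}{k}\Big)^{1/3},\qquad \kappa=\frac{\alpha\lambda}{\delta}. \tag{2}$$

Then $T\le\lambda\le1/n$, $\alpha\le\delta\le1$ and $\kappa\le1$. Let $L$ be the least integer with $h:=8\cdot2^{-L}\le T^3$, so $L=O(\log(n/\alpha))$. For $0\le\ell\le L$, put

$$h_\ell=2^\ell h,\qquad \rho_\ell=h_\ell/(2L).$$

Since $C_0$ is large, we have $T\le1/13$ and $L\ge8$, and $\alpha L/\epsilon$ is as small a constant as we need.

### 2.1 Hamiltonian Descent on the Lovász Extension

Let $F(A)=f(A)+\lambda\lvert A\rvert$. For $x\in\mathbb R^n$, order the elements by decreasing $x_j$ and break ties by index. Let $P_j(x)$ be the set of elements before $j$. The greedy vector and the Lovász extension are

$$y_j(x)=F(P_j(x)\cup\{j\})-F(P_j(x)),\qquad \hat F(x)=\langle y(x),x\rangle .$$

The state of the method is a position $x$ and a momentum $p$. Their energies are

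$$U(x)=\hat F(x)-f^*+4\big(\max_jx_j-1\big)_++4\big(-\min_jx_j\big)_+,\qquad K(p)=\sum_j\Big(\sqrt{p_j^2+\lambda^2}-\lambda\Big).$$

The constant $f^*$ is used only in the analysis. The method accesses $U$ through the subgradient

$$g_j(x)=y_j(x)+4\cdot\mathbf 1[\,j\text{ is first and }x_j>1\,]-4\cdot\mathbf 1[\,j\text{ is last and }x_j<0\,].$$

Evaluating one coordinate $g_j(x)$ takes two queries. Each step of the method begins with a *drift*

$$x\leftarrow x+h\nabla K(p), \tag{3}$$

and then updates the momentum using the subgradient at the new position.

**Variance Reduction by Rounding.** Consider the grid $\Theta=\{\pm((1+\delta)^i-1)/n: i=0,1,2,\dots\}$. Let $Q(a)$ be the largest grid point that is at most $a$. The *cell* of $a$ is the interval from $Q(a)$ to the next grid point. Its width satisfies

$$W(a)\le\delta(\lvert a\rvert+1/n). \tag{4}$$

With independent uniform $\xi_j\in[0,1]$, the momentum receives the *kick*

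$$p_j\leftarrow p_j-h\,Q(g_j(x))-\kappa\,\mathbf 1\Big[\xi_j<\frac h\kappa\big(g_j(x)-Q(g_j(x))\big)\Big],\qquad j\in[n]. \tag{5}$$

Property 2 below gives $\lVert g(x)\rVert_1\le12$. Hence the threshold for $\xi_j$ is at most $13\delta h/\kappa\le13T\le1$. By (4), the increment $\zeta$ of $p$ satisfies

$$\mathbb E[\zeta\mid x,p]=-hg(x),\qquad \mathbb E\big[\lVert\zeta\rVert_2^2\mid x,p\big]\le144h^2+13\delta\kappa h. \tag{6}$$

**Multiscale Metropolis Moves.** Screening would be ineffective if the trajectory stayed close to a kink of $U$. We prevent this with small random moves. For $\sigma\in\{+1,-1\}$ and $R\ge0$, define

$$A_j^\sigma(x,R)=\exp\Big(-\frac1T\int_0^R\big(\sigma g_j(x+\sigma se_j)\big)_+\,ds\Big). \tag{7}$$

Given a rate $\nu\le1/100$, the procedure Move$(j,\rho)$ picks each sign $\sigma$ with probability $\nu$, and otherwise does nothing. If it picks $\sigma$, it replaces $x$ by $x+\sigma\rho e_j$ with probability $A_j^\sigma(x,\rho)$.

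**Algorithm 1: SHD-Naive**

1. Set $S=\emptyset$ and $\Delta=1$.
2. While $\Delta>\epsilon$, run the following *epoch*:
   - Set $\nu=\Delta/100$. Independently draw $x$ uniformly from $\mathbf 1_S+[0,T]^n$ and $p$ uniformly from $[0,T]^n$.
   - Call Window$(L)$. Let $x_1,\dots,x_{2^L}$ be the positions after its drifts.
   - Draw $t$ uniformly from $\{1,\dots,2^L\}$. Let $S$ minimize $F$ over the $n+1$ prefixes of the order of $x_t$.
   - Set $\Delta\leftarrow0.9\Delta$.
3. Return $S$.

**Procedure** Window$(\ell)$:

1. For $j=1,\dots,n$, call Move$(j,\rho_\ell)$.
2. If $\ell>0$, call Window$(\ell-1)$ twice. Otherwise apply (3) and then (5).

We refer to a call of Window$(\ell)$ as a *window of level* $\ell$. An epoch contains $8/h_\ell$ such windows. We write $x^w$ for the position at the start of window $w$.

### 2.2 Dynamic Safe Screening

During a window $w$ of level $\ell$, no coordinate moves by more than $2h_\ell$. By submodularity, $g_j$ then stays between $g_j(x^w-4h_\ell e_j)$ and $g_j(x^w+4h_\ell e_j)$ (Properties 3 and 4). We therefore use the test

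$$Q\big(g_j(x^w-4h_\ell e_j)\big)=Q\big(g_j(x^w+4h_\ell e_j)\big). \tag{8}$$

If (8) holds, then the cell of $g_j$ is known for the whole window.

A known cell also makes the Metropolis moves cheap. To decide a move, draw a Poisson process of intensity $1/T$ on $[0,\rho]\times[0,12]$. Reject the move if some point $(s,u)$ satisfies

$$u<\sigma g_j(x+\sigma se_j). \tag{9}$$

The acceptance probability is exactly (7). The right side of (9) is nondecreasing in $s$. So it suffices to check the *extreme* points, meaning those for which no other point has larger $s$ and smaller $u$. If the cell is known, let $G_j$ be the larger absolute value of its two endpoints. Then points with $u\ge G_j$ can be skipped as well.

**Algorithm 2: SHD**

Run Algorithm 1 with Window$(L)$ replaced by Window$(L,[n])$ below. The active set $\mathcal B$ is passed by value.

**Procedure** Window$(\ell,\mathcal B)$:

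1. For each $j\in\mathcal B$, apply test (8). If it holds, record the cell of $g_j$ and remove $j$ from $\mathcal B$.
2. For $j=1,\dots,n$, call Move$(j,\rho_\ell)$. Check (9) only at extreme points, and for $j\notin\mathcal B$ only at those with $u<G_j$.
3. If $\ell>0$, call Window$(\ell-1,\mathcal B)$ twice.
4. Otherwise apply (3) and then (5). For $j\notin\mathcal B$, read $Q(g_j)$ and $W(g_j)$ from the recorded cell, and evaluate $g_j$ only if $\xi_j<hW(g_j)/\kappa$.

The rule is safe: with the same random draws, Algorithms 1 and 2 have the same trajectory and the same output.

## 3 THEORETICAL ANALYSIS

This section states our guarantees on convergence, screening and query complexity. The theorems are proved in the appendix.

### 3.1 Assumptions, Definitions, and Properties

**Assumption 1 (Bounded Submodular Function).** The function $f:2^{[n]}\to[-1,1]$ is submodular with $f(\emptyset)=0$. It is given by an exact value oracle.

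**Assumption 2 (Size of a Minimizer).** Some minimizer $S^*$ satisfies $\lvert S^*\rvert\le k$. This is no restriction when $k=n$.

**Definition 1 (Error of a Position).** Let $\bar x$ be $x$ with every coordinate clipped to $[0,1]$. We write $D(x)=\hat F(\bar x)-f^*$ and $x^*=\mathbf 1_{S^*}$.

**Property 1 (Lovász Extension; [Edmonds, 1970; Lovász, 1983]).** For all $x,z\in\mathbb R^n$ we have $\langle y(x),z\rangle\le\hat F(z)$. Equality holds if $z$ is nonincreasing along the order of $x$. For $z\in[0,1]^n$ we have $\hat F(z)=\int_0^1F(\{j:z_j>\theta\})\,d\theta$.

**Property 2 (Potential).** The function $U$ is convex, $g(x)\in\partial U(x)$, and

$$\lVert g(x)\rVert_1\le12,\qquad U(x)\ge D(x)\ge\lambda\lVert\bar x\rVert_1,\qquad \langle g(x),\bar x-x^*\rangle\ge D(x)-\alpha .$$

*Proof.* Property 1 shows that $\hat F$ is convex with subgradient $y(x)$, and the other two terms of $g$ are subgradients of the two penalties. The positive entries of $y(x)-\lambda\mathbf 1$ sum to at most $1$ by Property 1. All its entries sum to $f([n])\ge-1$. Thus $\lVert y(x)\rVert_1\le3+\lambda n\le4$, and $\lVert g(x)\rVert_1\le12$.

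It follows that $\hat F(x)\ge\hat F(\bar x)-4\lVert x-\bar x\rVert_\infty$, so $U\ge D$. The integral formula gives $\hat F(\bar x)\ge f^*+\lambda\lVert\bar x\rVert_1$.

Finally, $\langle y(x),\bar x\rangle=\hat F(\bar x)$ and $\langle y(x),x^*\rangle\le F(S^*)\le f^*+\alpha$. The penalty terms of $g(x)$ have nonnegative inner product with $\bar x-x^*$. ∎

**Property 3 (Sandwich).** The map $s\mapsto g_j(x+se_j)$ is nondecreasing. If $\lVert x'-x\rVert_\infty\le a$, then

$$g_j(x-2ae_j)\le g_j(x')\le g_j(x+2ae_j).$$

*Proof.* Suppose that $z_j\le z'_j$ and that $z_j-z_i\le z'_j-z'_i$ for all $i$. Then $P_j(z')\subseteq P_j(z)$, so $y_j(z)\le y_j(z')$ by submodularity. The two penalty terms are ordered in the same way, so $g_j(z)\le g_j(z')$. Each claim is a special case. ∎

**Property 4 (Bounded Speed).** In a window of level $\ell$, any two points that are visited or lie on a proposed move are within $\ell_\infty$ distance $2h_\ell$.

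*Proof.* Since $\lVert\nabla K\rVert_\infty\le1$, the drifts move a coordinate by at most $h_\ell$ in total. Its proposed moves have total length at most $(\ell+1)\rho_\ell\le h_\ell$. ∎

### 3.2 Theoretical Results

**Theorem 1 (Convergence).** *Under Assumptions 1 and 2, suppose an epoch starts with $\mathbb EF(S)-f^*\le\Delta$. Then it ends with $\mathbb EF(S)-f^*\le0.9\Delta$. Consequently, the output of SHD satisfies $\mathbb Ef(S)\le f^*+\epsilon$.*

**Remark 1.** The error contracts by a constant factor in each epoch, although $U$ is neither smooth nor strongly convex. An epoch has $2^L$ steps, so it remains to show that few of them need queries.

**Theorem 2 (Screening Ability).** *Under Assumptions 1 and 2, fix an epoch and a level $\ell$. Let $\mathcal B_w$ be the active set after the test in window $w$. Then*

$$\sum_{w\text{ of level }\ell}\mathbb E\lvert\mathcal B_w\rvert=O\Big(\frac{L^{16}}{\delta T}\Big)=\tilde O\Big(\frac{n}{\delta\epsilon}\Big).$$

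**Remark 2.** The bound does not depend on $\ell$. When the windows become twice as numerous, the bound on their average active set halves. We have not optimized the power of $L$.

**Theorem 3 (Query Complexity).** *Under Assumptions 1 and 2, SHD solves Problem (1) with an expected number of value queries*

$$\tilde O\Big(\frac n\epsilon+\frac{n^{2/3}k^{1/3}}{\epsilon^{4/3}}\Big)\ \le\ \tilde O\Big(\frac{n}{\epsilon^{4/3}}\Big).$$

*Its expected number of real arithmetic operations and random draws is polynomial in $n/\epsilon$.*

**Corollary 1 (Exact Minimization).** *Let $f$ be an integer-valued submodular function with $f(\emptyset)=0$, $\lvert f\rvert\le M$, and a minimizer of size at most $k$. For $0<\eta\le1/2$, a minimizer can be found with probability at least $1-\eta$ using $\tilde O\big((nM+n^{2/3}k^{1/3}M^{4/3})\log(1/\eta)\big)$ queries. In particular, $\tilde O(nM^{4/3}\log(1/\eta))$ queries always suffice.*

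**Remark 3.** Tracking the rounded values costs $\tilde O(n/(\delta\epsilon))$ queries, and sampling the remainders costs $\tilde O(k\delta^2/\epsilon^2)$. The choice of $\delta$ in (2) balances the two.

**Remark 4.** When $kM\ge n$, Corollary 1 improves the sparse bound $\tilde O(kM^2)$ of [Axelrod et al., 2020] by the factor $(kM/n)^{2/3}$, up to logarithms. When $kM<n$, their bound is the smaller one.

## 4 CONCLUSION

We have shown that a bounded submodular function can be minimized to additive error $\epsilon$ with $\tilde O(n/\epsilon^{4/3})$ value queries. The quadratic dependence on $1/\epsilon$ of earlier nearly linear methods is therefore not necessary. The improvement concerns queries: the remaining work of SHD is polynomial but not nearly linear. We do not know whether the exponent $4/3$ is optimal, and in particular whether $\tilde O(n/\epsilon)$ queries always suffice.

## A Appendix

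We fix one epoch that starts with $\mathbb EF(S)-f^*\le\Delta$, where $\epsilon<\Delta\le1$. The proof of Theorem 1 shows by induction that every epoch does. Expectations include the randomness of the initial set $S$. Constants in $O(\cdot)$ are absolute and independent of $C_0$.

### A.1 Basic Lemmas

An *operation* is either one call of Move or one drift followed by its kick. The initial state $z=(x,p)$ has a bounded density with compact support, and every operation preserves this property. For such a density $q$, define the free energy

$$\Psi(q)=\mathbb E_q[U+K]+T\int q\log q .$$

Consider a call Move$(j,\rho)$ applied to a state with density $q$. Write $a_\pm(z)=A_j^{\pm1}(x,\rho)$ and $z'=(x+\rho e_j,p)$. The *defect* of the call is

$$\mathcal E=\int\Big(\sqrt{q(z)a_+(z)}-\sqrt{q(z')a_-(z')}\Big)^2dz .$$

**Lemma 1.** *A call of Move decreases $\Psi$ by at least $\nu T\mathcal E/2$.*

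*Proof.* Let $\pi=e^{-(U+K)/T}$. Since $U(x+\rho e_j)-U(x)=\int_0^\rho g_j(x+se_j)\,ds$, definition (7) gives

$$\pi(z)a_+(z)=\pi(z')a_-(z'). \tag{10}$$

So the transition kernel of the move is reversible with respect to $\pi$.

Put $r=q/\pi$. Let $Y_z$ be the value of $r$ at the random state obtained by applying the move to $z$. By reversibility, the new density is $\pi(z)\,\mathbb EY_z$. Also $\Psi(q)=T\int\pi\,r\log r$, and $\pi$ is invariant. Hence the decrease of $\Psi$ equals

$$T\int\pi(z)\,\mathbb E\Big[Y_z\log\frac{Y_z}{\mathbb EY_z}\Big]dz .$$

For $Y\ge0$ with mean $m$, the inequality $\log u\ge2(1-u^{-1/2})$ yields

$$\mathbb E[Y\log(Y/m)]\ge2\big(m-\sqrt m\,\mathbb E\sqrt Y\big)\ge m-(\mathbb E\sqrt Y)^2=\operatorname{Var}\sqrt Y .$$

The move stays at $z$ with probability at least $1/2$ and goes to $z'$ with probability $\nu a_+(z)$. Therefore

$$\operatorname{Var}\sqrt{Y_z}\ge\frac\nu2\,a_+(z)\big(\sqrt{r(z)}-\sqrt{r(z')}\big)^2 .$$

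Multiply by $T\pi(z)$, apply (10), and integrate. ∎

**Lemma 2.** *A drift followed by its kick increases $\Psi$ by at most $80\alpha h$.*

*Proof.* Let $x^+=x+h\nabla K(p)$ and $p^+=p+\zeta$. Convexity gives

$$U(x^+)-U(x)\le h\langle g(x^+),\nabla K(p)\rangle .$$

The function $K$ is $(1/\lambda)$-smooth, so (6) gives

$$\mathbb E[K(p^+)\mid x,p]-K(p)\le-h\langle g(x^+),\nabla K(p)\rangle+\frac{144h^2+13\delta\kappa h}{2\lambda}.$$

The inner products cancel. Since $h\le T^2\le\alpha\lambda=\delta\kappa$, the expected energy grows by at most $80\alpha h$.

The drift is a volume-preserving bijection, so it leaves $\int q\log q$ unchanged. The law of $\zeta$ depends only on the position. For each fixed position, the kick thus replaces $q(x,\cdot)$ by a mixture of its translates. By convexity of $u\log u$, this does not increase $\int q\log q$. ∎

Let $\mathcal E_{\ell,j}$ be the average defect of the $8/h_\ell$ calls Move$(j,\rho_\ell)$ in the epoch.

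**Lemma 3.** *Let $B=1.01\Delta$. Before and after every operation, $\mathbb E[U+K]\le B-\alpha$. Moreover,*

$$\sum_{\ell=0}^L\sum_{j=1}^n\frac{\mathcal E_{\ell,j}}{h_\ell}\le\frac{26}{T}. \tag{11}$$

*Proof.* We have $U(\mathbf 1_S)=F(S)-f^*$, and $U$ is $12$-Lipschitz in $\ell_\infty$. So the initial expected energy is at most $\Delta+12T+nT\le\Delta+13\alpha$. The initial density is at most $T^{-2n}$. Since $nT=\alpha$, the initial free energy is at most $\Delta+O(\alpha L)$.

Throughout the epoch, $\lVert x\rVert_\infty\le18$ by Property 4. By (4) and (5), $\lVert p\rVert_\infty\le T+2^L(25h+\kappa)\le2^{L+6}$. The support of $q$ therefore has volume $e^{O(nL)}$, and Jensen's inequality gives $T\int q\log q\ge-O(\alpha L)$.

The epoch contains $8/h$ drifts. By Lemmas 1 and 2, after any number of operations,

$$\mathbb E[U+K]+\frac{\nu T}2\sum_{\text{calls so far}}\mathcal E\ \le\ \Delta+O(\alpha L)\ \le\ B-\alpha .$$

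The last step uses $\Delta>\epsilon$ and the choice of $C_0$. This proves the first claim. Since $U+K\ge0$, the defects sum to at most $2B/(\nu T)=202/T$. Dividing by $8$ gives (11). ∎

### A.2 Proof of Theorem 1

We track $\Phi=\langle p,\bar x-x^*\rangle$. Write $K_j=\sqrt{p_j^2+\lambda^2}-\lambda$. Then

$$\lvert p_j\rvert\le K_j+\lambda,\qquad \lvert p_j\,\partial_jK(p)\rvert=\frac{p_j^2}{\sqrt{p_j^2+\lambda^2}}\le2K_j . \tag{12}$$

By (12) and Property 2,

$$\lvert\Phi\rvert\le K+\lambda\lVert\bar x\rVert_1+\lambda k\le K+U+\alpha .$$

So Lemma 3 gives $\mathbb E\lvert\Phi\rvert\le B$ at both ends of the epoch.

Let $N=2^L=8/h$. Let $(x_t,p_t)$ be the state after the $t$-th kick, and let $p_0$ be the initial momentum. Clipping is $1$-Lipschitz in each coordinate. The three kinds of updates change $\Phi$ as follows.

- The $t$-th drift increases $\Phi$ by at most $2hK(p_{t-1})$, by (12).
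- The $t$-th kick changes $\mathbb E\Phi$ by $-h\,\mathbb E\langle g(x_t),\bar x_t-x^*\rangle\le-h(\mathbb ED(x_t)-\alpha)$.
- Each call of Move proposes a step with probability $2\nu$, independently of the state. So the $n$ calls that open a window of level $\ell$ increase $\mathbb E\Phi$ by at most $2\nu\rho_\ell\,\mathbb E\lVert p\rVert_1\le2\nu\rho_\ell(B+\lambda n)\le6\nu\rho_\ell$.

The sum of $\rho_\ell$ over all windows is $8(L+1)/(2L)\le8$. Thus the moves contribute at most $48\nu=0.48\Delta$ in total.

Put $\bar D=\frac1N\sum_{t=1}^N\mathbb ED(x_t)$. Lemma 3 and $U\ge D$ give $\mathbb EK(p_0)\le B$, and $\mathbb EK(p_t)\le B-\alpha-\mathbb ED(x_t)$ for $t\ge1$. Adding all the changes, we get

$$-2B\le2hB+16(B-\alpha-\bar D)-8(\bar D-\alpha)+0.48\Delta .$$

Hence $24\bar D\le20B+0.48\Delta=20.68\Delta$, and $\bar D\le0.9\Delta$.

By Property 1, $\hat F(\bar x_t)$ is an average of $F$ over prefixes of the order of $x_t$. So the new set satisfies $\mathbb EF(S)-f^*\le\bar D\le0.9\Delta$.

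The first epoch starts with $F(\emptyset)-f^*\le1$. Induction over the epochs and $f\le F$ complete the proof. ∎

### A.3 Proof of Theorem 2

The proof passes through the levels twice. Going from fine to coarse, we show that moves are rarely rejected. Together with (11), this makes the law of the position almost invariant under small shifts. Going from coarse to fine, we deduce that $g_j$ is rarely close to crossing a given value.

Fix a coordinate $j$. Let $X^w$ be the position just before the call Move$(j,\rho_\ell)$ in a window $w$ of level $\ell$. Under $\mathbb E_\ell$, the window $w$ is uniform among those of level $\ell$, independently of the run, and $X=X^w$. At level $\ell$ we abbreviate $\rho=\rho_\ell$ and $a_\pm(x)=A_j^{\pm1}(x,\rho_\ell)$. We define

$$R_\ell=Lh_\ell=2L^2\rho_\ell,\qquad \mathcal H_{\ell,j}=2\mathcal E_{\ell,j}+2\,\mathbb E_\ell[2-a_+(X)-a_-(X)].$$

If $\ell<L$, the parent $w^+$ of $w$ is uniform among the windows of level $\ell+1$. By Property 4, $\lVert X^w-X^{w^+}\rVert_\infty\le4h_\ell$. Property 3 then gives, for all real $s$,

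$$g_j\big(X^w+(s-8h_\ell)e_j\big)\le g_j\big(X^{w^+}+se_j\big)\le g_j\big(X^w+(s+8h_\ell)e_j\big). \tag{13}$$

We also use Young's inequality in the following form, for $b,b',c\ge0$:

$$\sqrt{b'}\le\sqrt b+c\quad\Longrightarrow\quad b'\le(1+1/L)\,b+(1+L)\,c^2. \tag{14}$$

**Lemma 4.** *For every measurable $\phi:\mathbb R^n\to[0,1]$,*

$$\Big\lvert\sqrt{\mathbb E_\ell[a_+(X)\phi(X+\rho e_j)]}-\sqrt{\mathbb E_\ell[a_-(X)\phi(X)]}\Big\rvert\le\sqrt{\mathcal E_{\ell,j}}, \tag{15}$$

$$\Big\lvert\sqrt{\mathbb E_\ell\,\phi(X+\rho e_j)}-\sqrt{\mathbb E_\ell\,\phi(X)}\Big\rvert\le\sqrt{\mathcal H_{\ell,j}}. \tag{16}$$

*Proof.* Let $q_w$ be the density of the state just before the call in $w$. The two square roots in (15) are the $L^2$ norms, over uniform $w$ and Lebesgue measure in $z$, of

$$\sqrt{q_w(z)a_+(z)\phi(x+\rho e_j)}\qquad\text{and}\qquad\sqrt{q_w(z')a_-(z')\phi(x+\rho e_j)}.$$

The triangle inequality and $\phi\le1$ give (15). Next, (15) and $a_-\le1$ imply

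$$\sqrt{\mathbb E_\ell\,\phi(X+\rho e_j)}\le\sqrt{\mathbb E_\ell\,\phi(X)}+\sqrt{\mathcal E_{\ell,j}}+\sqrt{\mathbb E_\ell[1-a_+(X)]}.$$

The last two terms sum to at most $\sqrt{\mathcal H_{\ell,j}}$. The other direction of (16) follows in the same way, with $a_+$ and $a_-$ exchanged. ∎

**Lemma 5.** $\displaystyle\sum_{\ell=0}^L\sum_{j=1}^n\mathcal H_{\ell,j}/h_\ell=O(L^8/T)$.

*Proof.* Define the rejection rate $u_\ell(R)=\mathbb E_\ell[1-A_j^{+1}(X,R)]/R$.

*Step 1: one level.* For integers $i\ge0$, let

$$\phi_i(x)=A_j^{+1}(x,i\rho)-A_j^{+1}(x,(i+1)\rho)\in[0,1],\qquad b_i=\mathbb E_\ell\,\phi_i(X).$$

By (7), $\phi_{i+1}(x)=a_+(x)\phi_i(x+\rho e_j)$. So (15) gives $\sqrt{b_{i+1}}\le\sqrt{b_i}+\sqrt{\mathcal E_{\ell,j}}$. By (14), for $0\le i\le i'<6L^2$,

$$b_{i'}\le(1+1/L)\,b_i+O(L^5)\,\mathcal E_{\ell,j}. \tag{17}$$

For every integer $m\ge1$, the quantity $\rho\,u_\ell(m\rho)$ is the average of $b_0,\dots,b_{m-1}$. Let $R'=(2L+8)h_\ell$. Then $R'/\rho$ is an integer between $2L^2$ and $6L^2$. For each $i'$ with $2L^2\le i'<R'/\rho$, average (17) over $i<2L^2$. This shows

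$$u_\ell(R')\le(1+1/L)\,u_\ell(R_\ell)+O(L^6)\,\mathcal E_{\ell,j}/h_\ell .$$

*Step 2: adjacent levels.* We have $R'=R_{\ell+1}+8h_\ell$. By (13) and (7), $A_j^{+1}(X^{w^+},R_{\ell+1})\ge A_j^{+1}(X^w,R')$. Hence $u_{\ell+1}(R_{\ell+1})\le(1+4/L)\,u_\ell(R')$. We combine this with Step 1 and iterate. Since $((1+4/L)(1+1/L))^L\le e^5$,

$$\max_\ell u_\ell(R_\ell)\le e^5u_0(R_0)+O(L^6)\sum_{\ell}\mathcal E_{\ell,j}/h_\ell . \tag{18}$$

*Step 3: the finest level.* At level $0$ we have $1-a_\pm\le12\rho_0/T$, and $\mathcal E_{0,j}\le26h/T$ by (11). So $\mathcal H_{0,j}=O(h/T)=O(T^2)$. By (16), shifting $X$ by $\rho_0e_j$ changes the mean of any $[0,1]$-valued function by at most $2\sqrt{\mathcal H_{0,j}}=O(T)$. Apply this to $4L^2$ consecutive translates of $(g_j+12)/24$. We obtain

$$\mathbb E_0\,\omega=O(L^2T),\qquad\text{where }\ \omega=g_j(X+R_0e_j)-g_j(X-R_0e_j).$$

Let $\lvert s\rvert\le R_0$. By Properties 3 and 4 and $R_0\ge4h$, both $g_j(X+se_j)$ and $g_j(x^w)$ lie between $g_j(X-R_0e_j)$ and $g_j(X+R_0e_j)$. So $\lvert g_j(X+se_j)\rvert\le\lvert g_j(x^w)\rvert+\omega$. Using $1-e^{-a}\le a$, we get

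$$u_0(R_0)\le\frac1T\,\mathbb E_0\lvert g_j(x^w)\rvert+O(L^2).$$

The point $x^w$ does not depend on $j$. So these bounds sum over $j$ to at most $12/T+O(nL^2)=O(L^2/T)$.

*Step 4: summation.* By Step 3 and (11), the right side of (18) sums over $j$ to $O(L^6/T)$. Since $\rho_\ell\le R_\ell$, we have $\mathbb E_\ell[1-a_+(X)]\le Lh_\ell\,u_\ell(R_\ell)$. Therefore

$$\sum_{\ell,j}\mathbb E_\ell[1-a_+(X)]/h_\ell=O(L^8/T).$$

The same argument bounds the terms with $a_-$. It uses $A_j^{-1}$ in place of $A_j^{+1}$, the left inequality of (13), and (15) applied to $\phi(\cdot-\rho e_j)$. Adding (11) proves the lemma. ∎

For $\theta\in\mathbb R$ and $R>0$, define the crossing indicator

$$C_\theta(x,R)=\mathbf 1\big[g_j(x-Re_j)<\theta\le g_j(x+Re_j)\big].$$

**Lemma 6.** *There are numbers $\Gamma_j$ with $\sum_j\Gamma_j=O(L^{14}/T)$ such that $\mathbb E_\ell\,C_\theta(X,R_\ell)\le\Gamma_jR_\ell$ for all $j$, $\ell$ and $\theta$.*

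*Proof.* Fix $j$ and $\theta$, and let $d_\ell(R)=\mathbb E_\ell\,C_\theta(X,R)/R$. For $i\in\mathbb Z$, put

$$c_i=\mathbb E_\ell\,\mathbf 1\big[g_j(X+i\rho e_j)<\theta\le g_j(X+(i+1)\rho e_j)\big].$$

By monotonicity of $g_j$ along $e_j$, the quantity $\frac\rho2\,d_\ell(m\rho)$ is the average of $c_i$ over $-m\le i<m$. By (16), $\lvert\sqrt{c_{i+1}}-\sqrt{c_i}\rvert\le\sqrt{\mathcal H_{\ell,j}}$. So (14) gives

$$c_i\le(1+1/L)\,c_{i'}+O(L^5)\,\mathcal H_{\ell,j}\qquad\text{whenever }\lvert i\rvert,\lvert i'\rvert\le4L^2.$$

Let $R''=(2L-8)h_\ell$. Since $L\ge8$, the integer $R''/\rho$ lies between $2L^2$ and $4L^2$. Averaging over $i$ and $i'$ yields

$$d_\ell(R_\ell)\le(1+1/L)\,d_\ell(R'')+O(L^6)\,\mathcal H_{\ell,j}/h_\ell .$$

For $\ell<L$ we have $R''+8h_\ell=R_{\ell+1}$, so (13) gives $C_\theta(X^w,R'')\le C_\theta(X^{w^+},R_{\ell+1})$. Hence

$$d_\ell(R'')\le\frac{L}{L-4}\,d_{\ell+1}(R_{\ell+1})\le(1+8/L)\,d_{\ell+1}(R_{\ell+1}).$$

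At the top level, $d_L(R_L)\le1/R_L\le1$. Iterating downward gives, for every $\ell$,

$$d_\ell(R_\ell)\le\Gamma_j:=e^9+O(L^6)\sum_{\ell'=0}^L\mathcal H_{\ell',j}/h_{\ell'} .$$

Lemma 5 and $n\le1/T$ give the bound on $\sum_j\Gamma_j$. ∎

We now finish the proof of Theorem 2. Suppose $j\in\mathcal B_w$ for a window $w$ of level $\ell$. Then (8) fails. So $\theta=Q(g_j(x^w+4h_\ell e_j))$ lies in $\Theta\cap[-12,12]$ and satisfies $C_\theta(x^w,4h_\ell)=1$. We have $\lVert X^w-x^w\rVert_\infty\le2h_\ell$ and $8h_\ell\le R_\ell$. Property 3 therefore gives $C_\theta(X^w,R_\ell)=1$.

The set $\Theta\cap[-12,12]$ has $O(L/\delta)$ points. A union bound and Lemma 6 yield

$$\sum_{w\text{ of level }\ell}\mathbb E\lvert\mathcal B_w\rvert\le\frac8{h_\ell}\cdot O\Big(\frac L\delta\Big)\cdot R_\ell\sum_j\Gamma_j=O\Big(\frac{L^{16}}{\delta T}\Big).\qquad∎$$

### A.4 Proof of Theorem 3

The accuracy follows from Theorem 1. We count the evaluations of single coordinates $g_j$ in one epoch.

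*Tests.* The root window makes $n$ tests. Every other window makes one test for each coordinate that stayed active in its parent. Each test takes two evaluations. By Theorem 2, the expected total is $O(L^{17}/(\delta T))$.

*Active coordinates.* Given that the Poisson process has $m$ points, the extreme points are the records of a random permutation. Their expected number is $\sum_{i\le m}1/i\le1+\log(1+m)$. Since $\mathbb Em=12\rho_\ell/T$, Jensen's inequality shows that a move takes $O(L)$ evaluations in expectation. The Poisson process is independent of $\mathcal B_w$. The kick of an active coordinate takes one evaluation. By Theorem 2, the expected total is $O(L^{18}/(\delta T))$.

*Moves of screened coordinates.* If $j\notin\mathcal B_w$, the recorded cell contains $g_j(x^w)$. By (4), $G_j\le2\lvert g_j(x^w)\rvert+1/n$. The expected number of Poisson points with $u<G_j$ is at most $\rho_\ell G_j/T$. These numbers sum over $j$ to at most $25\rho_\ell/T$. The sum of $\rho_\ell$ over all windows is at most $8$, so the expected total is $O(1/T)$.

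*Kicks of screened coordinates.* By (4), one kick takes at most $\frac h\kappa\sum_jW(g_j(x))\le13\delta h/\kappa$ such evaluations in expectation. Over the $8/h$ kicks, the total is $O(\delta/\kappa)$.

Choosing the best prefix takes $n+1$ further queries. By (2),

$$\frac1{\delta T}=\frac\delta\kappa=\frac{n^{2/3}k^{1/3}}{\alpha^{4/3}} .$$

There are $O(L)$ epochs, so the expected number of queries is $O(L^{19}n^{2/3}k^{1/3}\alpha^{-4/3})$. Recall that $k$ was replaced by $\max\{k,\alpha n\}$ and that $1/\alpha=\tilde O(1/\epsilon)$. This gives the stated bound.

An epoch has fewer than $2^{L+1}=O((n/\alpha)^3)$ windows. Each does polynomial expected work outside its recursive calls, so the total work is polynomial in $n/\epsilon$. ∎

### A.5 Proof of Corollary 1

Run SHD on $f/M$ with $\epsilon=1/(4M)$. Then $\mathbb E[f(S)-f^*]\le1/4$. Since $f(S)-f^*$ is a nonnegative integer, $S$ is a minimizer with probability at least $3/4$.

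Stop the run and return $\emptyset$ if it exceeds four times the query bound of Theorem 3. By Markov's inequality, this happens with probability at most $1/4$. So one run returns a minimizer with probability at least $1/2$. The best output of $\lceil\log_2(1/\eta)\rceil$ independent runs is a minimizer with probability at least $1-\eta$. ∎
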